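# The Complexity of Wasserstein Distributionally Robust Assortment Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

We study distributionally robust assortment optimization (DRAO) under the multinomial logit (MNL) model with a Wasserstein ambiguity set, in which demand moves most easily between similar products. Existing solvers need the dual revenue of an item to be independent of the rest of the assortment, and here it is not. We show that the uncapacitated problem is nevertheless solvable exactly in polynomial time whenever the transport cost obeys the triangle inequality, and that it is NP-hard for every Wasserstein order above one. Under a cardinality constraint, we efficiently find an assortment that guarantees half the optimal robust revenue at half the radius. Under the Small-Set Expansion Hypothesis, neither half can be increased, even if the other is replaced by an arbitrarily small constant. We also determine the best approximation at the full radius up to subpolynomial factors, give an approximation scheme in fixed dimension, and prove a data-driven guarantee with no radius-dependent constant.

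## 1. Introduction

In assortment optimization, a seller chooses at most $K$ of $N$ products to offer, aiming to maximize the expected revenue from a customer's choice. The MNL model is the usual starting point because its optimal assortment is easy to compute (Rusmevichientong et al., 2010).

Customers rarely follow a fitted model exactly. DRAO accounts for this by evaluating each assortment under the worst choice distribution in a ball around the MNL prediction. Jin et al. (2022) and Lu et al. (2026) treat Kullback–Leibler (KL) balls. Zhang, Han and Zhou (2026) ask how to solve the problem efficiently for other ambiguity sets, and develop methods for total variation (TV) and $\chi^2$ balls.

All three are $f$-divergences, which ignore what the products are. They charge the same for moving demand between two almost identical items as between two unrelated ones. This is also why they are tractable: once the dual variables are fixed, each revenue is transformed separately and an ordinary MNL problem remains. Wasserstein balls, the other main family in distributionally robust optimization, do reflect similarity. With them, offering a cheap item lowers the dual revenue of every expensive item near it, and the reduction breaks down. We know of no earlier algorithm or hardness result for this problem.

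This paper determines when Wasserstein DRAO can be solved, and how well it can be approximated otherwise.

### 1.1. Our Contributions

Call an assortment an $(\alpha,\beta)$-solution if, at $\alpha$ times the given radius, it guarantees $\beta$ times the optimal robust revenue.

**An Exact Algorithm and a Dichotomy.** Without a capacity limit, we solve the problem exactly for every cost obeying the triangle inequality, although revenue-ordered assortments are no longer optimal (Theorem 3.3). For a cost that is a continuous, strictly increasing function $h$ of Euclidean distance, this covers every subadditive $h$. Every other $h$ gives an NP-hard problem (Theorem 4.1).

**Sharp Thresholds under a Capacity Limit.** For metric costs and constants $\alpha,\beta>0$, an $(\alpha,\beta)$-solution can be found in polynomial time if and only if
$$\alpha\le 1/2\quad\text{and}\quad\beta\le 1/2$$
(Theorems 3.3 and 4.2). The "only if" direction assumes the Small-Set Expansion Hypothesis (SSEH) and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. If the algorithm may offer $CK$ items, both thresholds become $C/(C+1)$. At the full radius, a factor $1/K$ is achievable and $K^{-1+\eta}$ is NP-hard (Theorem 4.3).

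**Low Dimension and Unknown Parameters.** For products with a fixed number of attributes, we compute $(1-\varepsilon,1-\varepsilon)$-solutions for every Wasserstein order (Theorem 3.5). Our main algorithm also extends to the data-driven contextual setting (Theorem 5.1).

| Works | Ambiguity set | Capacity | Polynomial time | Hardness |
|---|---|---|---|---|
| Jin et al. (2022); Lu et al. (2026) | KL | any | $\varepsilon$-optimal | – |
| Zhang et al. (2026) | TV | any | exact | – |
| **This work** | transport, triangle inequality | $K=N$ | exact | NP-hard for orders above one |
| **This work** | transport, triangle inequality | any | $(1/2,1/2)$ | both constants tight (SSEH) |
| **This work** | transport, triangle inequality | any | $(1,1/K)$ | $(1,K^{-1+\eta})$ NP-hard |
| **This work** | any order, fixed dimension | any | $(1-\varepsilon,1-\varepsilon)$ | – |

*Table 1.* Computational guarantees for DRAO under a known MNL model.

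### 1.2. Related Works

**Robust Assortment Optimization.** The three DRAO papers above are the closest. Rusmevichientong and Topaloglu (2012) instead place the uncertainty on the MNL parameters. Our data-driven argument follows the pessimism and monotonicity approach of Lu et al. (2026) and Zhang et al. (2026). The duality we use is a finite case of standard Wasserstein duality (Blanchet and Murthy, 2019).

**Combinatorial Algorithms.** Separable objectives under difference constraints can be optimized by minimum cuts (Hochbaum and Naor, 1994), and Alon et al. (2013) study pricing under such constraints. Our linear program uses the chain polytope of Stanley (1986). Doron-Arad and Shachnai (2023) give a $1/2$-approximation for budgeted independent sets in perfect graphs, and our treatment of the capacity is a variant of that idea. The approximation scheme uses shifted grids as in Chan (2003). The $1/K$ bound parallels the analysis of revenue-ordered assortments by Berbeglia and Joret (2020).

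**Hardness of Approximation.** Doron-Arad and Shachnai also prove their factor tight under SSEH. That result does not give ours, because in a metric a path of three conflicts forces its endpoints to be close. We need a gap between adjacent sets and very distant sets (Lemma C.2). Its proof combines symmetrization and noise ideas from Raghavendra and Steurer (2010) and Raghavendra et al. (2012), edge sampling as in Louis et al. (2013), and an inequality of Dinur et al. (2009).

**Notations.** We write $[N]=\{1,\dots,N\}$, $S_+=S\cup\{0\}$ and $a_+=\max\{a,0\}$. The simplex on $S_+$ is $\Delta(S_+)$, and $\|\cdot\|$ is the Euclidean norm.

## 2. Preliminary

### 2.1. Problem Formulation

**MNL Choice Model.** Item $i\in[N]$ has attraction $v_i\ge0$ and revenue $r_i\in[0,1]$. The no-purchase option has $v_0=1$ and $r_0=0$. A customer offered $S$ chooses $i\in S_+$ with probability $p(i|S,\boldsymbol v)=v_i/\sum_{j\in S_+}v_j$.

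**Transport Ambiguity Sets.** Moving a unit of demand from $i$ to $j$ costs $c_{ij}\ge0$, where $i,j\in[N]_+$ and $c_{ii}=0$. Let $D_c(p,q)$ be the least cost of transporting $p$ to $q$. Define
$$R^\delta(S|\boldsymbol v):=\min\Big\{\sum_{i\in S}r_iq(i):\ q\in\Delta(S_+),\ D_c\big(p(\cdot|S,\boldsymbol v),q\big)\le\delta\Big\},$$
and let $R_K^\star(\delta):=\max_{|S|\le K}R^\delta(S|\boldsymbol v)$. We omit $\boldsymbol v$ when it is clear.

The cost obeys the *triangle inequality* if $c_{ik}\le c_{ij}+c_{jk}$ for all $i,j,k$. It is a *metric* if it is also symmetric; distinct items may be at distance zero. The cost $\mathbf 1\{i\ne j\}$ gives the TV ball. For attribute vectors $\boldsymbol z_i$, the cost $\|\boldsymbol z_i-\boldsymbol z_j\|^\rho$ gives the Wasserstein ball of order $\rho$, with $\delta$ equal to the $\rho$-th power of its usual radius.

**Definition 2.1.** An assortment $S$ is an *$(\alpha,\beta)$-solution* if $R^{\alpha\delta}(S)\ge\beta R_K^\star(\delta)$. Unless stated otherwise, we also require $|S|\le K$.

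Decreasing $\alpha$ or $\beta$ weakens the requirement.

*Example 2.2.* Take $\boldsymbol r=(1,0.3,0.25)$, $\boldsymbol v=(0.2,0.01,1)$ and $\delta=0.002$. Let $c_{12}=c_{21}=0.01$, and let the other off-diagonal costs be $1$. Whenever item 2 is offered, all demand for item 1 can move to it. Every revenue-ordered assortment has robust revenue below $0.17$, while $\{1,3\}$ has more than $0.2$.

### 2.2. Complexity Assumption

For a vertex set $U$ in a regular graph, let $\Phi(U)$ be the probability that a random step from a random vertex of $U$ leaves $U$.

**Assumption 2.3** (SSEH; Raghavendra and Steurer, 2010). For every $\epsilon>0$ there is $\mu\in(0,1/2]$ such that, for a regular graph $(V,E)$, it is NP-hard to distinguish the following cases.

- Some set $U$ of size $\mu|V|$ has $\Phi(U)\le\epsilon$.
- Every set $U$ of that size has $\Phi(U)\ge1-\epsilon$.

Only Theorem 4.2 uses this assumption.

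## 3. Efficient Algorithms for Wasserstein DRAO

In this section $\boldsymbol v$ is known. Define the *dual revenue* of $i\in S$ by
$$\pi_i(S,\lambda):=\min_{j\in S_+}\{r_j+\lambda c_{ij}\}.$$
Let $\Lambda$ consist of $0$ and all positive numbers of the form $(r_j-r_k)/(c_{ik}-c_{ij})$. It has $O(N^3)$ elements.

**Lemma 3.1.** *For every cost and every assortment,*
$$R^\delta(S)=\max_{\lambda\ge0}\Big\{\sum_{i\in S}p(i|S)\,\pi_i(S,\lambda)-\lambda\delta\Big\},\tag{1}$$
*and the maximum is attained in $\Lambda$.*

Hence $R_K^\star(\delta)=\max_{\lambda\in\Lambda}\{F_K(\lambda)-\lambda\delta\}$, where
$$F_K(\lambda):=\max_{|S|\le K}\sum_{i\in S}p(i|S)\,\pi_i(S,\lambda).$$
For TV, $\pi_i=\min\{r_i,\lambda\}$, which is the truncation used by Zhang et al. (2026). In general $\pi_i$ depends on all of $S$.

### 3.1. Costs with the Triangle Inequality

We choose the items and their dual revenues together. Fix $\lambda$. A *node* is a pair $u=(i,a)$ with $i\in[N]$, with $a=r_j+\lambda c_{ij}$ for some $j\in[N]_+$, and with $a\le\min\{r_i,\lambda c_{i0}\}$. Write $v_u=v_i$ and $a_u=a$, and define
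$$(j,b)\prec(i,a)\quad\Longleftrightarrow\quad a>b+\lambda c_{ij}.$$
An *antichain* is a set of pairwise incomparable nodes. For an antichain $A$, let $S(A)$ be its set of items and let
$$\operatorname{val}(A):=\frac{\sum_{u\in A}v_ua_u}{1+\sum_{u\in A}v_u}.$$

**Lemma 3.2.** *Suppose $c$ obeys the triangle inequality. Then $\prec$ is a strict partial order, and:*

1. *For every $S$, the set $\{(i,\pi_i(S,\lambda)):i\in S\}$ is an antichain.*
2. *An antichain $A$ has at most one node per item, and $\pi_i(S(A),\lambda)\ge a$ for all $(i,a)\in A$.*

Thus $F_K(\lambda)$ is the largest value of an antichain of size at most $K$.

**Algorithm Design.** We relax the choice of antichain to a linear-fractional program:
$$\max_{\boldsymbol y,\boldsymbol s}\ \frac{\sum_uv_ua_uy_u}{1+\sum_uv_uy_u}\quad\text{s.t.}\quad 0\le y_u\le s_u\le1,\quad s_w\le s_u-y_u\ \ (w\prec u),\quad\sum_uy_u\le K.\tag{2}$$
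A feasible point gives node $u$ the interval $[s_u-y_u,s_u)$, and comparable nodes get disjoint intervals. So for each $x\in[0,1)$, the nodes whose intervals contain $x$ form an antichain $A_x$. Within an antichain, the problem is an ordinary MNL problem.

**Algorithm 1** Transport-Robust MNL

1. **Input:** $\boldsymbol r,\boldsymbol v,c,\delta,K$, an output capacity $K'$ and a factor $\theta$.
2. For each $\lambda\in\Lambda$, solve (2) and list the distinct antichains $A_x$.
3. For each of them, find $B\subseteq A_x$ with $|B|\le K'$ that maximizes $\operatorname{val}(B)$, using the algorithm of Rusmevichientong et al. (2010). Drop nodes of zero attraction.
4. Give $B$ the score $\operatorname{val}(B)-\theta\lambda\delta$.
5. **Return** $S(B)$ for the $B$ of highest score.

**Theorem 3.3.** *Suppose $c$ obeys the triangle inequality and the input is rational. Algorithm 1 runs in polynomial time, and:*

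1. *If $K=N$, then with $K'=N$ and $\theta=1$ it returns an optimal robust assortment.*
2. *For any $K$ and any integer $C\ge1$, with $K'=CK$ and $\theta=C/(C+1)$ it returns a $(\theta,\theta)$-solution with at most $CK$ items.*

**Computational Complexity.** The Charnes–Cooper substitution turns (2) into a linear program with $O(N^2)$ variables and $O(N^4)$ constraints. Each of the $O(N^3)$ programs yields $O(N^2)$ antichains. Steps 2 and 3 do not involve $\delta$, so one run serves all radii. Irrational costs can be rounded up to a common grid, which preserves the triangle inequality.

*Remark 3.4.* Higher orders admit constant factors too. Let $c=d^\rho$ for a metric $d$, and put $\tilde\pi_i=\min_{j\in S_+}\{r_j^{1/\rho}+\lambda^{1/\rho}d_{ij}\}$. Then $\pi_i\le\tilde\pi_i^{\rho}\le2^{\rho-1}\pi_i$. Build the nodes from $r_j^{1/\rho}$ and $\lambda^{1/\rho}d$, and let $(i,a)$ pay $a^\rho$. The proof of Theorem 3.3 then applies with $2^{1-\rho}\theta$ in place of $\theta$.

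### 3.2. Products with Few Attributes

**Theorem 3.5.** *Fix $d\in\mathbb N$, $\rho\ge1$ and $\varepsilon>0$. Suppose $c_{ij}=\|\boldsymbol z_i-\boldsymbol z_j\|^\rho$ for $i,j\in[N]$, with $\boldsymbol z_i\in\mathbb R^d$. The costs $c_{i0}$ may be arbitrary. For every $K$, a deterministic algorithm finds a $(1-\varepsilon,1-\varepsilon)$-solution with polynomially many operations, counting arithmetic, powers and rounding at unit cost.*

**Algorithm Design.** Each offered item excludes cheaper items from a neighborhood whose radius depends on its dual revenue. At a small loss, these radii can be grouped into widely separated scales. A dynamic program over nested grids then treats one scale at a time. Appendix B gives the details.

## 4. Hardness of Wasserstein DRAO

Let $h:[0,\infty)\to[0,\infty)$ be continuous, strictly increasing and computable in polynomial time, with $h(0)=0$. If $h$ is subadditive, the cost $h(\|\boldsymbol z_i-\boldsymbol z_j\|)$ obeys the triangle inequality and Theorem 3.3 applies. The first theorem is the converse. Throughout this section the dimension is part of the input.

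**Theorem 4.1** (Dichotomy). *If $h$ is not subadditive, DRAO with cost $h(\|\boldsymbol z_i-\boldsymbol z_j\|)$ is NP-hard even when $K=N$. This includes every Wasserstein order $\rho>1$.*

**Theorem 4.2** (Sharp Threshold). *Assume SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$. Fix an integer $C\ge1$ and constants $\alpha,\beta>0$ with $\max\{\alpha,\beta\}>C/(C+1)$. No polynomial-time algorithm finds an $(\alpha,\beta)$-solution with at most $CK$ items on all instances with metric costs.*

**Theorem 4.3** (Full Radius). *Under the triangle inequality, a $(1,1/K)$-solution can be found in polynomial time. For every $\eta\in(0,1)$, finding a $(1,N^{-1+\eta})$-solution is NP-hard, even for $c_{ij}=\|\boldsymbol z_i-\boldsymbol z_j\|$.*

**Proof Sketch.** The last two reductions use cheap products, which take little capacity, and expensive products, which take most of it. An assortment earns from both groups only if its expensive products are far from its cheap ones. So we need it to be hard to find two large sets that are far apart. A seller could also respond by lowering $\lambda$. To prevent this, each cheap product is replaced by a ladder of products with geometrically increasing revenues, whose total dual revenue is almost linear in $\lambda$. The proofs are in Appendix C.

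**Interpretation of Bounds.** The best guarantee is discontinuous in the radius. Half the robust revenue is attainable at half the radius, and no constant fraction is attainable at any larger fixed fraction of it. We leave open the sharp constants for $\rho>1$ in high dimension, and the approximability at the full radius in fixed dimension.

## 5. Data-Driven DRAO with Contextual MNL

### 5.1. Pessimistic Choice Model

Now let $v_i=\exp(\boldsymbol x_i^\top\boldsymbol\theta^\star)$ with $\boldsymbol\theta^\star$ unknown. Suppose the data give an estimate $\hat{\boldsymbol\theta}$ and widths $\xi_i$ such that, with high probability,
$$|\boldsymbol x_i^\top(\hat{\boldsymbol\theta}-\boldsymbol\theta^\star)|\le\xi_i\quad\text{for all }i\in[N].\tag{3}$$
Any valid widths may be used. Those in Section 4.1 of Zhang et al. (2026) have order $\|\boldsymbol x_i\|_{\boldsymbol H_T^\lambda(\boldsymbol\theta^\star)^{-1}}$, up to logarithmic and regularization factors, where $\boldsymbol H_T^\lambda$ is the regularized information matrix. Set $v_i^{\rm LCB}=\exp(\boldsymbol x_i^\top\hat{\boldsymbol\theta}-\xi_i)$, and let $\hat S$ be the output of Algorithm 1 on $\boldsymbol v^{\rm LCB}$.

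### 5.2. Sub-optimality Gap Guarantees

**Theorem 5.1.** *In either setting of Theorem 3.3, let $S^\star$ attain $R_K^\star(\delta)$ under the true model. On the event (3),*
$$R^{\theta\delta}(\hat S|\boldsymbol v)\ \ge\ \theta\Big(R_K^\star(\delta)-2\sum_{i\in S^\star}p(i|S^\star,\boldsymbol v)\,r_i\,\xi_i\Big).$$

Only the items of $S^\star$ need to be covered by the data. The radius and the cost enter the error term only through $S^\star$.

## References

Alon, N., Mansour, Y., and Tennenholtz, M. Differential pricing with inequity aversion in social networks. *EC*, 2013.

Berbeglia, G. and Joret, G. Assortment optimisation under a general discrete choice model: A tight analysis of revenue-ordered assortments. *Algorithmica*, 2020.

Blanchet, J. and Murthy, K. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 2019.

Chan, T. M. Polynomial-time approximation schemes for packing and piercing fat objects. *Journal of Algorithms*, 2003.

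Dinur, I., Mossel, E., and Regev, O. Conditional hardness for approximate coloring. *SIAM Journal on Computing*, 2009.

Doron-Arad, I. and Shachnai, H. Tight bounds for budgeted maximum weight independent set in bipartite and perfect graphs. arXiv:2307.08592, 2023.

Hochbaum, D. S. and Naor, J. Simple and fast algorithms for linear and integer programs with two variables per inequality. *SIAM Journal on Computing*, 1994.

Jin, Q., Long, D. Z., Sun, Y., and Hu, B. Distributionally robust discrete choice model and assortment optimization. Working paper, 2022.

Louis, A., Raghavendra, P., and Vempala, S. The complexity of approximating vertex expansion. *FOCS*, 2013.

Lu, M., Han, Y., Zhong, H., Zhou, Z., and Blanchet, J. Robust assortment optimization from observational data. arXiv:2602.10696, 2026.

Raghavendra, P. and Steurer, D. Graph expansion and the unique games conjecture. *STOC*, 2010.

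Raghavendra, P., Steurer, D., and Tulsiani, M. Reductions between expansion problems. *CCC*, 2012.

Rusmevichientong, P., Shen, Z.-J. M., and Shmoys, D. B. Dynamic assortment optimization with a multinomial logit choice model and capacity constraint. *Operations Research*, 2010.

Rusmevichientong, P. and Topaloglu, H. Robust assortment optimization in revenue management under the multinomial logit choice model. *Operations Research*, 2012.

Stanley, R. P. Two poset polytopes. *Discrete & Computational Geometry*, 1986.

Zhang, Y., Han, Y., and Zhou, Z. Efficient distributionally robust assortment optimization in MNL bandits. *ICML*, 2026.

## A. Proof of Strong Duality and of Theorem 3.3

We use the equivalence
$$\frac{\sum_iv_ia_i}{1+\sum_iv_i}\ge t\quad\Longleftrightarrow\quad\sum_iv_i(a_i-t)\ge t.\tag{4}$$
In particular, for $t\ge0$ and $\theta\le1$, the inequality $\sum_iv_i(a_i-t)\ge\theta t$ implies that the ratio is at least $\theta t$.

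***Proof of Lemma 3.1.*** The robust revenue is the minimum of $\sum_{i,j\in S_+}\gamma_{ij}r_j$ over $\gamma\ge0$ with $\sum_j\gamma_{ij}=p(i|S)$ and $\sum_{i,j}\gamma_{ij}c_{ij}\le\delta$. This linear program is feasible. Dualize the last constraint with multiplier $\lambda$. Each $i$ then sends its mass to a minimizer of $r_j+\lambda c_{ij}$, and $i=0$ contributes zero. This gives (1). The dual objective is concave, piecewise linear and bounded above, so it is maximized at zero or at a breakpoint. All breakpoints lie in $\Lambda$. ∎

***Proof of Lemma 3.2.*** The relation is irreflexive. If $(k,e)\prec(j,b)\prec(i,a)$, then $a>e+\lambda(c_{ij}+c_{jk})\ge e+\lambda c_{ik}$, so it is transitive.

For part 1, each $(i,\pi_i)$ is a node, since $i,0\in S_+$. Given $i,j\in S$, choose $k\in S_+$ with $\pi_j=r_k+\lambda c_{jk}$. Then $\pi_i\le r_k+\lambda c_{ik}\le\pi_j+\lambda c_{ij}$.

For part 2, two distinct nodes of the same item are comparable. If $(i,a),(j,b)\in A$, then $a\le b+\lambda c_{ij}\le r_j+\lambda c_{ij}$. Also $a\le\lambda c_{i0}$ by the definition of a node. ∎

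***Proof of Theorem 3.3.*** Choose $\lambda\in\Lambda$ with $R_K^\star(\delta)=F_K(\lambda)-\lambda\delta$, and let $t$ be the value of (2).

**The relaxation.** Given an antichain $A$ with $|A|\le K$, let $\boldsymbol y$ be its indicator. Let $\boldsymbol s$ indicate the nodes that belong to $A$ or lie above a node of $A$. If $w\prec u$ and $s_w=1$, then $s_u=1$ and $u\notin A$. So $(\boldsymbol y,\boldsymbol s)$ is feasible, and Lemma 3.2 gives $t\ge F_K(\lambda)$.

**The rounding.** Take an optimal solution of (2), and let $x$ be uniform on $[0,1)$. Then $\Pr(u\in A_x)=y_u$. With $G(A)=\sum_{u\in A}v_u(a_u-t)_+$, equation (4) gives
$$\mathbb E\,G(A_x)\ge t,\qquad\mathbb E|A_x|\le K.$$
Let $M$ be the largest $G(B)$ over all $x$ and all $B\subseteq A_x$ with $|B|\le K'$.

In part 1, every antichain has at most $N$ nodes, so $M\ge t$. In part 2, keeping the $K'$ largest terms shows that $G(A_x)\le M(1+|A_x|/K')$. Taking expectations gives $t\le M(1+1/C)$. In both cases $M\ge\theta t$.

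Discard the zero terms of a set attaining $M$ and apply (4). It follows that Step 3 finds a set of value at least $\theta t$. Its score is at least $\theta(t-\lambda\delta)\ge\theta R_K^\star(\delta)$. Finally, Lemmas 3.1 and 3.2 show that $R^{\theta\delta}(S(B))$ is at least the score of $B$ for every candidate $B$. ∎

## B. Proof of Theorem 3.5

We may assume that $g=1/\varepsilon$ is an integer with $g\ge5$. We obtain a $(\theta,\theta)$-solution with $\theta=(1-4\varepsilon)^{\rho+1}/(1+\varepsilon)$. Rescaling $\varepsilon$ then proves the theorem.

**Step 1: Fixing the dual variable and the target.** Enumerate the positive $\lambda\in\Lambda$, and rescale the points so that $\lambda c_{ij}=\|\boldsymbol z_i-\boldsymbol z_j\|^\rho$. Since $F_1\le F_K\le KF_1$, a geometric grid of $O(g\log 2K)$ values contains a $t$ with $t\le F_K(\lambda)\le(1+\varepsilon)t$. By (1) and (4), it suffices to find $S$ with $|S|\le K$ and
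$$\sum_{i\in S}v_i\big(\pi_i(S,\lambda)-t\big)\ge(1-4\varepsilon)^{\rho+1}t,\tag{5}$$
and to return the candidate with the largest $R^{\theta\delta}$.

Let $S^\circ$ maximize the left side of (5). The maximum is at least $t$. Removing an item cannot lower the other dual revenues, so we may assume $\pi_i>t$ on $S^\circ$. Put $b_i=r_i-t$ and $e_i=\lambda c_{i0}-t$, and discard every item for which either is nonpositive. The function
$$a(\boldsymbol z)=\min_{j\in S^\circ}\big(b_j+\|\boldsymbol z-\boldsymbol z_j\|^\rho\big)^{1/\rho}$$
is 1-Lipschitz. For $i\in S^\circ$, put $a_i=a(\boldsymbol z_i)$. Then $\pi_i-t=\min\{a_i^\rho,e_i\}$ and $\min_jb_j\le a_i^\rho\le1$.

**Step 2: Grids.** Let $\Gamma=\lceil d^{3/2}g^2\rceil$ and $M=\Gamma^g$. Enumerate $\sigma\in\{0,\dots,g-1\}$ and $\tau\in\{0,\dots,M\}$. Cells of level $k$ are half-open cubes of side $s_k=\Gamma^\sigma M^k$. We use the polynomially many levels $k_0,\dots,k_1$, where $s_{k_0}^\rho\le\min_jb_j$ and $s_{k_1}\ge1$. All grids share the vertex $\frac{\tau}{M+1}s_{k_1}(1,\dots,1)$, so they are nested. Let $u_k=\sqrt d\,s_{k-1}$ be the diameter of a cell of level $k-1$.

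Say that $i\in S^\circ$ *survives at level $k$* if $gu_k\le a_i\le s_k/(gd)$ and $\boldsymbol z_i$ is farther than $a_i$ from the boundary of its level-$k$ cell.

If the first condition fails for all $k$, then $a_i\in(s_k/(gd),\,g\sqrt d\,s_k)$ for some $k$. Each such interval has ratio at most $\Gamma$, so this happens for at most one $\sigma$. Since $M$ and $M+1$ are coprime, a uniform $\tau$ makes the offset of each grid uniform over the multiples of $s_k/(M+1)$. The second condition therefore fails with probability at most $d(2a_i/s_k+1/(M+1))\le3\varepsilon$. So for some $(\sigma,\tau)$,
$$\sum_{i\text{ survives}}v_i\min\{a_i^\rho,e_i\}\ge(1-4\varepsilon)t.\tag{6}$$

**Step 3: The dynamic program.** A *mark of level $k$*, for $k_0<k\le k_1$, is a pair $(Q,a)$. Here $Q$ is a cell of level $k-1$, and $a$ is a positive multiple of $s_{k-1}$. Its *zone* $\{\boldsymbol z:\operatorname{dist}(\boldsymbol z,Q)<a\}$ must lie in the parent cell of $Q$. A *plan* is a set of marks such that no level-$k$ zone meets a cell of level $k-1$ that contains a zone of lower level.

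Given a plan, item $j$ is *eligible* if $b_j+\operatorname{dist}(\boldsymbol z_j,Q)^\rho\ge a^\rho$ for every mark $(Q,a)$. Its *gain* is $v_j\min\{a^\rho,e_j\}$ for the largest $a$ among the marks with $\boldsymbol z_j\in Q$, or zero if there is none. In any set $S$ of eligible items, $v_i(\pi_i(S,\lambda)-t)$ is at least the gain of $i$.

We can maximize the total gain of at most $K$ eligible items over all plans. For each occupied cell of level $k$ and each capacity, compute the best gain using only marks of level at most $k$ inside that cell. This is zero at level $k_0$. At higher levels, enumerate the set of level-$k$ marks; the number of choices depends only on $d$ and $\varepsilon$. A mark affects only the items in its zone. A child cell met by a zone contains no lower marks, so the gains and eligibility of its items are determined. Every other child is an independent subproblem. Divide the capacity among the children by the usual knapsack recursion, and do the same for the cells of level $k_1$. The total work is polynomial.

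**Step 4: A good plan exists.** For each survivor $i$ of level $k$, mark the level-$(k-1)$ cell $Q$ containing $\boldsymbol z_i$. Use the largest multiple $a$ of $s_{k-1}$ with $a\le a_i-3u_k$. Then $a\ge(1-4\varepsilon)a_i>0$. Every point of the zone is at distance less than $a_i-2u_k$ from $\boldsymbol z_i$, so the zone lies in the parent cell.

A survivor $j$ of lower level has $a_j\le u_k$, and hence $\|\boldsymbol z_i-\boldsymbol z_j\|\ge a_i-u_k$. Its level-$(k-1)$ cell is at distance at least $a_i-2u_k$ from $\boldsymbol z_i$, and so misses the zone. The marks therefore form a plan.

On the closure of $Q$ we have $a(\boldsymbol z)\ge a_i-u_k\ge a$, so every item of $S^\circ$ is eligible. Each survivor gains at least $(1-4\varepsilon)^\rho$ times its term in (6). This proves (5). ∎

## C. Proof of Hardness Results

Each reduction assigns weights $w_i$ and sets $v_i=\zeta w_i$ for a small $\zeta$. Let $W=\sum_iw_i$ and $T_S(\lambda)=\sum_{i\in S}w_i\pi_i(S,\lambda)$. By (1),
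$$\frac{\zeta\,T_S(1)}{1+\zeta W}-\delta\ \le\ R^\delta(S)\ \le\ \max_{\lambda\ge0}\{\zeta T_S(\lambda)-\lambda\delta\}.\tag{7}$$
For a vertex set $U$ of a graph, $e(U)$ denotes the number of edges inside $U$.

### C.1. Proof of Theorem 4.1

By continuity there are rationals $a>b>0$ with $h(a+b)>h(a)+h(b)$. Choose $\gamma>0$ with $3\gamma\le h(a+b)-h(a)-h(b)$ and $\gamma\le h(a)-h(b)$. We use three revenues,
$$r_L=\gamma,\qquad r_M=2\gamma+h(a),\qquad r_H=3\gamma+h(a)+h(b).$$
They satisfy $r_H\le h(a+b)$ and $r_H\le r_M+h(a)$. Rescaling all revenues into $[0,1]$ at the end does not change the optimal assortments.

**Construction.** We reduce from Maximum Independent Set. Orient the edges of the graph arbitrarily. Take a regular simplex of side $\ell=2a+b$. Put the no-purchase option at one corner, and an item $L_u$ of revenue $r_L$ at a separate corner for each vertex $u$. For each edge $e=(u,u')$, put items $M_e$ and $H_e$ on the segment from $L_u$ to $L_{u'}$, at distances $a$ and $a+b$ from $L_u$. Their revenues are $r_M$ and $r_H$.

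Items in the interiors of different segments are at least $a$ apart. Indeed, adjacent segments meet at $60^\circ$ and $s^2+t^2-st\ge a^2$ for $s,t\ge a$, while disjoint segments are $\ell/\sqrt2$ apart. A corner is at distance at least $\sqrt3\ell/2\ge a+b$ from every segment that does not contain it. So at $\lambda=1$ the dual revenues are as follows.

- $L_u$ has dual revenue $\gamma$.
- $M_e$ has $r_M-\gamma$ if $L_u$ is offered, and $r_M$ otherwise.
- $H_e$ has $\gamma+h(a)$ if $L_{u'}$ is offered. Otherwise it has $r_H-\gamma$ if $M_e$ is offered, and $r_H$ if not.

Give $M_e$ the weight $w_M=1/\gamma$ and $H_e$ the weight $w_H=r_M/\gamma^2$, so that $w_H\gamma=w_Mr_M$. With $Q=w_H(\gamma+h(b))$, give $L_u$ the weight $(1+Q\operatorname{indeg}(u))/\gamma$.

Let $U$ be the set of vertices whose items are offered. If $u'\notin U$, offering $M_e$ loses at least as much as it gains, and the best contribution of $e$ is $w_Hr_H$. If $u'\in U$, the best contribution is $w_Hr_H-Q-\mathbf 1\{u\in U\}$. Thus the best total for a given $U$ is
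$$|E|\,w_Hr_H+|U|-e(U).\tag{8}$$
The maximum of $|U|-e(U)$ is the independence number.

**Forcing $\lambda=1$.** Let $T'_S(\lambda)$ be the contribution of the items above, and let $\Theta=\sum_iw_ir_i$ over them. Add an anchor item at distance $\ell$ from the no-purchase option, in a direction orthogonal to the simplex. Give it revenue $h(\ell)$ and weight $2\Theta/h(\ell)$. It lowers no other dual revenue, and it contributes $2\Theta\min\{1,\lambda\}$. Set $\zeta=1/(12\Theta W)$ and $\delta=\zeta\Theta$.

The function $T'_S$ is nondecreasing, $T'_S(1)\le\Theta$, and $T'_S(\lambda)\le\lambda T'_S(1)$ for $\lambda\ge1$. So (7) gives $R^\delta(S)\le\zeta(\Theta+T'_S(1))$ for all $S$. If $S$ contains the anchor, it also gives $R^\delta(S)\ge\zeta(\Theta+T'_S(1)-1/4)$. Hence every assortment within $\zeta/2$ of optimal has a set $U$ that maximizes (8). This margin is inverse polynomial, so by (1) it survives rounding the data to polynomially many digits. ∎

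### C.2. The Ladder Construction

Take a metric space with distance $d$, a point $o$, and finite sets $\mathcal X,\mathcal Y$ with $d(y,o)=1$ for all $y\in\mathcal Y$. Fix $\omega>0$, $\varepsilon\in(0,1)$, and positive integers $k\le|\mathcal Y|$ and $m\ge1/\varepsilon$. Put $n=|\mathcal X|$. For $X\subseteq\mathcal X$, define
$$d_X(y)=\min_{x\in X\cup\{o\}}d(y,x),\qquad\Psi(X)=\omega\frac{|X|}{n}+\max_{Y\subseteq\mathcal Y,\,|Y|=k}\frac1k\sum_{y\in Y}d_X(y).$$

Items lie in the product of this space with $\mathbb R$, under either the $\ell_1$ or the $\ell_2$ product metric. The no-purchase option is at $(o,0)$.

- For $x\in\mathcal X$ and $j\in[m]$, there is a *rung* at $(x,t_j)$, where $t_j=2^{j-m}/m$. It has revenue $t_j$ and weight $\omega/(nmt_j)$.
- For $y\in\mathcal Y$, there are $Q=\lceil mn/\varepsilon\rceil$ *copies* at $(y,0)$. Each has revenue $1$ and weight $1/(kQ)$.

Set $K=kQ+mn\le(1+\varepsilon)kQ$ and $\zeta=\varepsilon/W$.

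**Lemma C.1.** *For every $X$ and $\delta$,*
$$R_K^\star(\delta)\ge\zeta(1-\varepsilon)\Psi(X)-\delta.\tag{9}$$
*Conversely, let $|S|\le CK$. Let $X$ be the set of points with an offered rung, and let $\sigma_y$ be the fraction of the copies of $y$ that are offered. Then $\sum_y\sigma_y\le C(1+\varepsilon)k$ and*
$$T_S(\lambda)\le\omega\frac{|X|}n\min\Big\{1,\lambda+\frac2m\Big\}+\frac1k\sum_y\sigma_y\min\Big\{1,\lambda d_X(y)+\frac{1+\lambda}m\Big\}.\tag{10}$$

*Proof.* For (9), offer all rungs over $X$ and all copies of a maximizing $Y$, and take $\lambda=1$. Every option has revenue at least its last coordinate, so each rung has dual revenue $t_j$. Each copy of $y$ has dual revenue at least $d_X(y)$. Thus $T_S(1)\ge\Psi(X)$, and (7) applies.

For (10), let $j_0$ be the lowest offered rung over $x$. Rung $j\ge j_0$ has dual revenue at most $\min\{t_j,t_{j_0}+\lambda t_j\}$. Summing, with $\sum_{j\ge j_0}t_{j_0}/t_j\le2$, gives the first term. For the second, send a copy of $y$ to the no-purchase option or to an offered rung, and use $t_j\le1/m$. The bound on $\sum_y\sigma_y$ follows from $|S|\le CK$. ∎

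### C.3. Proof of Theorem 4.3

**The algorithm.** Items with $c_{i0}=0$ have zero dual revenue and can be discarded. Put $\lambda_i=r_i/c_{i0}$. For each $i$, solve the ordinary capacitated MNL problem on $\{j:\lambda_j\ge\lambda_i\}$ with revenues $c_{j0}$. Call its solution $S_i$ and its value $G_i$. For $j\in S_i$ and $k\in(S_i)_+$,
$$r_k+\lambda_ic_{jk}\ge\lambda_i(c_{jk}+c_{k0})\ge\lambda_ic_{j0}.$$
So $R^\delta(S_i)\ge\lambda_i(G_i-\delta)_+$.

Let $S^\star$ be optimal, and put $g(\lambda)=\sum_{j\in S^\star:\lambda_j\ge\lambda}p(j|S^\star)c_{j0}$. Removing items raises the choice probabilities of the others, so $g(\lambda_i)\le G_i$. Since $\pi_j\le c_{j0}\min\{\lambda_j,\lambda\}$,
$$R_K^\star(\delta)\le\int_0^\infty(g(\lambda)-\delta)_+\,d\lambda\le\sum_{i\in S^\star}\lambda_i(g(\lambda_i)-\delta)_+\le K\max_iR^\delta(S_i).$$

**Hardness.** We reduce from finding a clique of size $s\ge3$ in a graph with $n$ vertices and at least $k=\binom s2$ edges. In $\mathbb R^{n+1}$, let $o=\frac79\boldsymbol e_0$. Let $\mathcal X$ contain $\frac79\boldsymbol e_u$ for each vertex $u$, and let $\mathcal Y$ contain $\frac49(\boldsymbol e_u+\boldsymbol e_{u'})$ for each edge $uu'$. An edge is at distance $5/9$ from its endpoints, and at distance $1$ from $o$ and from the other vertices. Use the $\ell_2$ product, so that the instance is Euclidean.

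Set $\omega=\frac{4n(k-1/2)}{9ks}\le n$ and $\Psi_0=\omega+5/9$. With $U=\mathcal X\setminus X$,
$$\Psi(X)=\Psi_0+\frac4{9k}\Big[\min\{k,e(U)\}-\Big(k-\frac12\Big)\frac{|U|}s\Big].$$
The bracket equals $1/2$ if $U$ is an $s$-clique, and is nonpositive otherwise. For $|U|<s$, use $e(U)\le|U|(s-2)/2$. For $|U|=s$, use $e(U)\le k-1$. For $|U|>s$, use $k-1/2\ge s/2$.

Put $\kappa=2/(9k)$, $\varepsilon=\kappa/(2n+8)$ and $\delta=\zeta(\Psi_0+3\varepsilon)$. If an $s$-clique exists, (9) gives $R_K^\star(\delta)\ge\zeta\kappa/2$. On the other hand, (10) with $C=1$ gives
$$T_S(\lambda)\le\lambda(\Psi(X)+3\varepsilon)+(2n+2)/m.$$
So unless $S$ identifies an $s$-clique, (7) gives $R^\delta(S)\le\zeta(2n+2)/m$. The ratio of the two bounds is $m/n^{O(1)}$, while $N\le mn^{O(1)}$. Taking $m$ to be a large enough power of $n$ makes the ratio exceed $N^{1-\eta}$. All numbers have polynomially many bits. ∎

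### C.4. Hardness of Finding Distant Sets

**Lemma C.2.** *Assume SSEH. Fix $\eta\in(0,1/2)$ and an integer $D\ge2$. Given a graph on $n$ vertices and an integer $k\le n$, it is NP-hard under randomized reductions to distinguish the following cases.*

- ***Yes:*** *there are sets with $|X|\ge(1-\eta)n$ and $|Y|=k$ at graph distance at least $D$.*
- ***No:*** *any sets with $|X|\ge\eta n$ and $|Y|\ge\eta k$ are at graph distance at most $1$.*

For $f:[q]^J\to[0,1]$ under the uniform measure, let $I_i^{\le\ell}(f)$ be the squared norm of the part of its orthogonal expansion that involves coordinate $i$ and at most $\ell$ coordinates in all. It is convex in $f$ and at most $1$, and $\sum_iI_i^{\le\ell}(f)\le\ell$. We use the following consequence of Theorem 3.1 of Dinur et al. (2009).

**Lemma C.3** (Dinur et al., 2009). *Let $P$ be a symmetric Markov operator on $[q]$ whose nontrivial eigenvalues have modulus less than one, and let $\nu'>0$. There are $\tau,\kappa>0$ and $\ell\in\mathbb N$ such that, for every $J$ and all $f,g:[q]^J\to[0,1]$ with means at least $\nu'$,*
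$$\max_iI_i^{\le\ell}(f)\le\kappa\quad\Longrightarrow\quad\langle f,P^{\otimes J}g\rangle\ge2\tau.$$

***Proof of Lemma C.2.***

**Constants.** We choose them in the following order.

1. Let $\nu=\eta/(16D)$, $\nu_0=\eta\nu/2$ and $q=\lceil32D/\nu_0^2\rceil$.
2. Let $P$ be the walk on the path $[q]$ that moves to each neighbor with probability $1/4$ and otherwise stays. The *height* of $z\in[q]$ is $\operatorname{ht}(z)=(z-q+D)_+$. Take $\tau,\kappa,\ell$ from Lemma C.3 with $\nu'=\nu_0/2$.
3. Let $d_0=\lceil2/\tau\rceil$ and $d_1=8d_0/\nu$. Choose a rational $\gamma\in(0,\kappa/2]$ with $40\gamma d_0(d_1+1)^D\le\nu/4$.
4. Let $s=\lceil6\ell/(\gamma\kappa)\rceil$. Choose $\epsilon\in(0,\gamma]$ with $36s^2\epsilon q/\kappa\le1/8$, and take $\mu$ from SSEH.
5. Let $J=\lceil\eta q/(4D\mu)\rceil$. Then $\eta/4\le J\mu D/q\le\eta/2$ and $1\le J\mu\le q$.

**The edge distribution.** Let $G$ be the random-walk operator of an SSEH instance on $V$, with $|V|$ large. Let $H$ jump to a uniform vertex with probability $\gamma$, and follow $G$ otherwise. Put $\Omega=(V\times[q])^J$, which has polynomial size.

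Given $A\in V^J$ and $z\in[q]^J$, define a random point $\mathcal N(A,z)\in\Omega$ as follows. Independently for each $i$, draw $B_i$ uniformly if $\operatorname{ht}(z_i)=0$, and by an $H$-step from $A_i$ otherwise. Then permute the pairs $(B_i,z_i)$ uniformly at random.

To draw an edge, choose $A$ and $z$ uniformly, and let $z'$ be a $P^{\otimes J}$-step from $z$. Join conditionally independent samples of $\mathcal N(A,z)$ and $\mathcal N(A,z')$. Each endpoint is uniform on $\Omega$.

**Completeness.** Let $|U|=\mu|V|$ and $\Phi(U)\le\epsilon$. Define $\psi(B,z)=\max\{\operatorname{ht}(z_i):B_i\in U\}$, with an empty maximum equal to zero. Then
$$\Pr(\psi>0)\le J\mu D/q\le\eta/2,\qquad\Pr(\psi=D)=1-(1-\mu/q)^J\ge2\nu.$$
Call an edge *bad* if $\psi$ differs by more than one across it. Suppose the first endpoint has the larger value, attained at coordinate $i$. Then $\operatorname{ht}(z_i)\ge2$, so $\operatorname{ht}(z_i')\ge1$ and both $B_i$ and $B_i'$ are $H$-steps from $A_i$. Moreover $B_i\in U$ and $B_i'\notin U$, which has probability at most $2\mu(\epsilon+\gamma)$ given $z,z'$. A union bound gives
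$$\Pr(\text{bad})\le2J\cdot\frac Dq\cdot2\mu(\epsilon+\gamma)\le2\gamma.\tag{11}$$

**Soundness.** Suppose every set of size $\mu|V|$ has $\Phi\ge1-\epsilon$. We claim that for all $X,Y\subseteq\Omega$ of measure at least $\nu_0$,
$$\Pr(\text{edge}\in X\times Y)\ge\tau.\tag{12}$$
Put $f_A(z)=\Pr(\mathcal N(A,z)\in X)$, and define $g_A$ in the same way from $Y$. The probability in (12) equals $\mathbb E_A\langle f_A,P^{\otimes J}g_A\rangle$. It suffices to show that Lemma C.3 applies for at least half of all $A$.

*Means.* Let $\mathcal K$ map a function $\phi$ on $V\times[q]$ to $\mathbb E[\phi(B_i,z_i)\mid A_i]$. The pair $(B_i,z_i)$ depends on $A_i$ only when $\operatorname{ht}(z_i)>0$, which has probability $D/q$. Hence
$$\operatorname{Var}(\mathcal K\phi)\le(D/q)^2\,\mathbb E[\phi^2\mid\operatorname{ht}(z_i)>0]\le(D/q)\,\mathbb E\phi^2.$$
So the nontrivial singular values of $\mathcal K$, and of $\mathcal K^{\otimes J}$, are at most $\sqrt{D/q}$.

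Let $\bar F$ be the indicator of $X$ averaged over permutations of the coordinates. Then $\mathbb E_zf_A=(\mathcal K^{\otimes J}\bar F)(A)$ has mean at least $\nu_0$ and variance at most $D/q$. By Chebyshev's inequality, it is below $\nu_0/2$ with probability at most $1/8$. The same holds for $g_A$.

*Influences.* Let $F_B(z)$ be the expectation of $\bar F(B,z)$ after resampling $B_i$ uniformly wherever $\operatorname{ht}(z_i)=0$. Then $f_A=\mathbb E\,F_B$, where $B$ is an $H^{\otimes J}$-step from $A$. Write $I_i(B)=I_i^{\le\ell}(F_B)$. Permuting the coordinates of $B$ permutes these numbers.

Fix $A_2,\dots,A_J$, and let $\phi(b)=\mathbb E\,I_1(b,B_2,\dots,B_J)\in[0,1]$. Condition on the set $Z$ of coordinates $i\ge2$ at which $H$ made a uniform jump. When $b$ is uniform, the coordinates in $Z\cup\{1\}$ are exchangeable, and their influences sum to at most $\ell$. Since $|Z|$ is binomial with parameters $J-1$ and $\gamma$,
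$$\mathbb E_b\,\phi(b)\le\ell\,\mathbb E\frac1{1+|Z|}\le\frac\ell{\gamma J}\le\frac{\ell\mu}\gamma.$$
By convexity, $I_1^{\le\ell}(f_A)\le H\phi(A_1)\le G\phi(A_1)+\gamma$. So this influence exceeds $\kappa$ only if $A_1\in V_1:=\{G\phi>\kappa/2\}$.

By Markov's inequality, $V_2:=V_1\cup\{\phi>\kappa/4\}$ has measure at most $s\mu$. Split $V_2$ into at most $3s$ parts of size at most $\mu|V|/2$. Any two parts lie in a set of size $\mu|V|$, so a random edge of $G$ lies inside $V_2$ with probability at most $9s^2\epsilon\mu$. From any vertex of $V_1$, a $G$-step reaches $\{\phi>\kappa/4\}$ with probability at least $\kappa/4$. Therefore $V_1$ has measure at most $36s^2\epsilon\mu/\kappa$.

By symmetry and a union bound, some influence of $f_A$ exceeds $\kappa$ with probability at most $36s^2\epsilon J\mu/\kappa\le1/8$. The three failure probabilities total at most $3/8$, which proves (12).

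**Sampling a sparse graph.** Let $n_0=|\Omega|$, and draw $d_0n_0$ independent edges. Delete the vertices of degree above $d_1$; there are at most $\nu n_0/4$ of them. Output the remaining graph, on $n$ vertices, together with $k=\lceil\nu n_0\rceil$.

In the soundness case, (12) shows that with probability at least $1-4^{n_0}e^{-2n_0}$, a sampled edge joins every pair of sets of measure at least $\nu_0$. Since $\eta n$ and $\eta k$ are at least $\nu_0n_0$, the output is a No instance.

In the completeness case, (11) shows that with probability at least $0.9$ there are at most $20\gamma d_0n_0$ bad edges. At most $40\gamma d_0n_0(d_1+1)^D\le\nu n_0/4$ remaining vertices are within distance $D$ of a remaining bad edge. Let $X$ consist of the other remaining vertices with $\psi=0$. Then $|X|\ge(1-\eta/2-\nu/2)n_0\ge(1-\eta)n$. At least $7\nu n_0/4\ge k$ remaining vertices have $\psi=D$; let $Y$ consist of $k$ of them. A path of length less than $D$ from $X$ uses no bad edge, so it cannot reach $Y$. ∎

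### C.5. Proof of Theorem 4.2

Take a large constant $D$ and apply Lemma C.2 with $\eta=\varepsilon=1/D$. Let $\mathcal X$ and $\mathcal Y$ both be the vertex set, with $d=\min\{1,\operatorname{dist}/D\}$. Add a point $o$ at distance $1$ from every vertex. Apply the ladder construction with $\omega=C$ and the $\ell_1$ product.

In the Yes case, some $X$ has $\Psi(X)\ge C(1-\varepsilon)+1$. By (9),
$$R_K^\star(\delta)\ge\zeta(C+1)(1-2\varepsilon)-\delta.\tag{13}$$

In the No case, take any $S$ with $|S|\le CK$. Either $|X|<\varepsilon n$, or fewer than $\varepsilon k$ points have $d_X(y)>\varepsilon$. In both cases,
$$C\frac{|X|}n+\frac1k\sum_y\sigma_yd_X(y)\le C(1+3\varepsilon).$$
Taking the second argument of each minimum in (10) gives
$$T_S(\lambda)\le C(1+5\varepsilon)\lambda+4C/m.\tag{14}$$
We also have
$$T_S(\lambda)\le C(1+3\varepsilon)+4C\varepsilon\lambda.\tag{15}$$
If $|X|<\varepsilon n$, this follows by bounding every minimum by $1$. Otherwise, bound the rung term by $C$, the terms with $d_X(y)>\varepsilon$ by $\varepsilon$ in total, and the remaining terms by $2C(\varepsilon+2\varepsilon\lambda)$.

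**The case $\alpha>C/(C+1)$.** Set $\delta=\zeta(C+1)(1-3\varepsilon)$, with $\varepsilon$ small enough that $\alpha\delta\ge\zeta C(1+5\varepsilon)$. In the Yes case, (13) shows that an $(\alpha,\beta)$-solution has $R^{\alpha\delta}(S)\ge\beta\zeta(C+1)\varepsilon$. In the No case, (7) and (14) give $R^{\alpha\delta}(S)\le4C\zeta/m$. This is smaller once $m$ is a large enough constant.

**The case $\beta>C/(C+1)$.** Set $\delta=4C\varepsilon\zeta/\alpha$. In the No case, (7) and (15) give $R^{\alpha\delta}(S)\le\zeta C(1+3\varepsilon)$. In the Yes case, an $(\alpha,\beta)$-solution has
$$R^{\alpha\delta}(S)\ge\beta\zeta\big[(C+1)(1-2\varepsilon)-4C\varepsilon/\alpha\big],$$
which is larger for small $\varepsilon$.

In either case, evaluating the algorithm's output by (1) distinguishes the two cases of Lemma C.2. This would give $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎

## D. Proof of Sub-Optimality Gap

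***Proof of Theorem 5.1.*** On the event (3), $e^{-2\xi_i}v_i\le v_i^{\rm LCB}\le v_i$.

**Monotonicity.** Let $(B,\lambda)$ be the selected candidate, and let $t$ be the value of $B$ under $\boldsymbol v^{\rm LCB}$. Every node of $B$ has $a_u\ge t$, since otherwise removing it would raise the value. Hence
$$\sum_{u\in B}v_u(a_u-t)\ge\sum_{u\in B}v_u^{\rm LCB}(a_u-t)=t.$$
By (4), $B$ has value at least $t$ under $\boldsymbol v$ as well. The order $\prec$ does not depend on the attractions. So Lemmas 3.1 and 3.2, together with the score bound in the proof of Theorem 3.3, give
$$R^{\theta\delta}(\hat S|\boldsymbol v)\ge t-\theta\lambda\delta\ge\theta R^\delta(S^\star|\boldsymbol v^{\rm LCB}).$$

**Sensitivity.** For $i\in S^\star$,
$$p(i|S^\star,\boldsymbol v^{\rm LCB})\ge e^{-2\xi_i}p(i|S^\star,\boldsymbol v)\ge(1-2\xi_i)\,p(i|S^\star,\boldsymbol v).$$
Evaluate (1) for $\boldsymbol v^{\rm LCB}$ at the multiplier that is optimal for $(S^\star,\boldsymbol v)$, and use $0\le\pi_i\le r_i$. This yields
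$$R^\delta(S^\star|\boldsymbol v^{\rm LCB})\ge R_K^\star(\delta)-2\sum_{i\in S^\star}p(i|S^\star,\boldsymbol v)\,r_i\,\xi_i.$$
Combining the two bounds proves the theorem. ∎
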